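\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\vt}[1]{\mathbf{#1}}
\newcommand{\Er}{E_{rank}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Net}{\mathcal{N}}

\title{Polynomial-Time Propositional Reasoning\\ in Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that stores logical knowledge should also be able to draw conclusions from it. Tran showed that every formula in strict disjunctive normal form has an equivalent restricted Boltzmann machine (RBM), and proposed Gibbs sampling as the reasoning procedure. On that network, however, sampling can take exponential time at every temperature. In this paper we strengthen the representation theorem with a guarantee of running time. A formula with $M$ clauses and $n$ variables is mapped onto an equivalent RBM of polynomial size on which Gibbs sampling finds a model in $M n^{O(1)}$ steps, from any initial state and under any consistent evidence. The network has $O(n^2)$ spare visible units, which are not needed if the observed variables are known in advance. We also prove that the linear dependence on $M$ is optimal up to factors polynomial in $n$, and that a program of $n$ Horn clauses can force exponentially many steps on every RBM, whatever its size.
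\end{abstract}

\section{Introduction}

Neural-symbolic integration asks two things of a network. Its parameters should hold a body of logical knowledge, and its own dynamics should derive the consequences of that knowledge. Symmetric networks suit the second task because they have no fixed inputs or outputs. Any set of variables may be clamped as evidence, and the network is left to fill in the others.

The first requirement is well understood. Penalty logic \cite{Pinkas} relates propositional formulas to the energy functions of symmetric networks. For restricted Boltzmann machines, Theorem~1 of Tran \cite{Tran} turns a disjunction of $M$ mutually exclusive conjunctive clauses into a network with $M$ hidden units, whose minimised energy gives the truth value of the formula. This translation is the basis of Logical Boltzmann Machines \cite{LBM,TMG}, which answer a query by clamping the evidence and running Gibbs sampling. The theorem does not bound the duration of this search. In fact the minimised energy is constant on the falsifying assignments, and we shall see that the search is exponentially slow even for a single conjunction.

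In this paper we show that exact representation and fast search can be had together. We keep Tran's hidden units and add further ones which never change the minimised energy. They change only the number of hidden states that attain it, and this is enough to steer the sampler. The resulting network reaches a model in $Mn^{O(1)}$ steps under every consistent evidence (Theorem~\ref{thm:main}). A symbolic program could of course just scan the clauses. The difficulty for a network is that one set of weights must serve all queries, and that its hidden units cannot tell which variables are clamped. This obstacle is real: for Horn programs, which are equally easy for a symbolic program, we prove that no RBM overcomes it. The same argument shows that our dependence on $M$ is essentially optimal (Theorem~\ref{thm:lower}).

The guarantee has a price. The number of hidden units grows by a factor $O(n^2\log n)$, and the polynomial in the running time has a large degree. We also add visible units on which neither the formula nor the minimised energy depends. These can be omitted when all but a bounded number of the observed variables are specified beforehand (Theorem~\ref{thm:nospare}).

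The next section reviews related work. We then develop the construction and prove the upper bounds. After that we turn to Horn clauses and lower bounds, compare the translations, and conclude.

\section{Background and Related Work}

An RBM has binary visible units $\vt v$, binary hidden units $\vt h$, and the energy
\begin{equation}
E(\vt v,\vt h)=-\sum_{i,j}w_{ij}v_ih_j-\sum_i a_iv_i-\sum_j b_jh_j .
\end{equation}
At temperature $\tau>0$ it defines the distribution proportional to $e^{-E/\tau}$. One \emph{step} of Gibbs sampling updates all hidden units, and then all visible units that are not clamped. A unit whose total input is $I$ takes the value $1$ with probability $1/(1+e^{-I/\tau})$. At $\tau=0$ we take the limit, so this probability is $1$, $\frac12$ or $0$ when $I$ is positive, zero or negative.

Much of the theory of RBMs concerns what they can represent. They are universal approximators \cite{LeRoux,MR}, and the functions within reach of small networks are studied in \cite{Martens,RD}. These results do not bound the time taken by the sampler. Rapid mixing is known for small weights \cite{Tosh} and for certain positively weighted RBMs \cite{FGY}, while simulating a general RBM is computationally hard \cite{LS}.

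The closest work to ours is \cite{Tran} and its continuation \cite{LBM,TMG}. There the link between sampling and satisfiability is qualitative, and efficiency is assessed by experiment. RbmSAT \cite{RbmSAT} uses Gibbs sampling in an RBM as a heuristic for MaxSAT. Pinkas and Dechter \cite{PD} obtain guarantees for energy minimisation on tree-like networks by changing the activation rule. We keep the standard rule and design the network. To our knowledge, no earlier translation of strict disjunctive normal forms into RBMs has a polynomial bound on the time of this search.

Several of our tools are borrowed. The added hidden units act as the bond variables of Swendsen and Wang \cite{SW}, in the general form of Edwards and Sokal \cite{ES}. The upper bounds use canonical paths and the lower bounds use a conductance argument \cite{JS,DS}. Overwriting an assignment by successive partial assignments is the operation behind the hyperplane walks of \cite{BHR,BD}, which generalise the move-to-front rule. The idea of letting thermal motion carry out a nearly reversible computation is found in Bennett \cite{Bennett}.

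\section{Theoretical Study}

\subsection{Propositional Calculus and RBMs}

Let $\varphi=C_1\vee\dots\vee C_M$ be a formula in disjunctive normal form (DNF) over $\vt x=(x_1,\dots,x_n)$, with $n\ge2$ and $M\ge1$. Unless we speak of Horn clauses, a \emph{clause} is a satisfiable conjunction of literals. We take the $C_j$ to be distinct, so $M\le3^n$. The DNF is \emph{strict} (an SDNF) if no assignment satisfies two of its clauses. We write $s_\varphi\in\{0,1\}$ for the truth value.

The visible layer consists of $\vt x$ and possibly some \emph{spare variables}, which do not occur in $\varphi$ and are never clamped. A \emph{state} is an assignment to the visible layer, and it is a \emph{model} if it satisfies $\varphi$.

\begin{definition}[\cite{Tran}]\label{def:eq}
Put $\Er(\vt v)=\min_{\vt h}E(\vt v,\vt h)$. An RBM is \emph{equivalent} to $\varphi$ if there are constants $A>0$ and $B$ with $s_\varphi(\vt v)=-A\Er(\vt v)+B$ in every state $\vt v$.
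\end{definition}

\begin{definition}
\emph{Evidence} is an assignment to a subset of $\vt x$. It is \emph{consistent} if it extends to a model. The \emph{reasoning time} of an RBM for $\varphi$ at temperature $\tau$ is the least $T$ with the following property. For every consistent evidence, and every initial state that agrees with it, Gibbs sampling with the evidence clamped visits a model within $T$ steps with probability at least $\frac12$.
\end{definition}

Since the initial state is arbitrary, $jT$ steps fail with probability at most $2^{-j}$. A bound on $T$ therefore also gives a test for entailment. To decide whether $\varphi$ entails a disjunction of literals, clamp their negations and answer yes if no model appears in $jT$ steps.

For a clause $C$, let $d_C(\vt v)$ be the number of its literals that $\vt v$ violates. This is an affine function of $\vt v$. In this notation the network of \cite[Theorem 1]{Tran} is
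\begin{equation}\label{eq:tran}
E=-\sum_{j=1}^M h_j\,(\epsilon-d_{C_j}),\qquad 0<\epsilon<1 .
\end{equation}
The minimum of the $j$th term is $-\epsilon$ if $C_j$ holds and $0$ otherwise, so $\Er=-\epsilon s_\varphi$ for an SDNF.

\begin{example}\label{ex:slow}
Take $\varphi=x_1\wedge\dots\wedge x_n$ and start \eqref{eq:tran} from a uniformly random state, with no evidence. Put $\theta=e^{-1/\tau}\in[0,1)$. If $1+\theta\ge\sqrt2$, then each step produces the model with probability at most $(1+\theta)^{-n}\le2^{-n/2}$. Suppose instead that $1+\theta<\sqrt2$. Until the hidden unit first turns on, the states are drawn uniformly. A uniform state is the model or turns the unit on with probability at most
\[
2^{-n}\Big(1+\sum_{d\ge1}\binom nd\theta^{d-1}\Big)\le 2^{-n}\big(1+n(1+\theta)^{n-1}\big)\le(n+1)2^{-n/2}.
\]
Hence the reasoning time is $\Omega(2^{n/2}/n)$ at every temperature. Multiplying the energy by a confidence value only rescales $\tau$, so it does not help.
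\end{example}

\subsection{Reasoning and Sampling}

We use the boundary case $\epsilon=0$ of \eqref{eq:tran}. A \emph{silent unit} for a clause $C$ is a hidden unit $h$ with the energy term $h\,d_C$. The minimum of this term is $0$ in every state. It is attained by both values of $h$ when $C$ holds, and only by $h=0$ otherwise.

Let $\U$ be a multiset of clauses over $N$ visible variables. The network $\Net(\varphi,\U)$ has no visible biases, and its hidden layer consists of
\begin{itemize}
\item the units of \eqref{eq:tran} with $\epsilon=\frac12$;
\item one silent unit for each member of $\U$;
\item $\lceil\log_2N\rceil$ silent units for each of the $2N$ literals, which we call \emph{holding units}.
\end{itemize}
Its connection weights lie in $\{-1,0,1\}$, and it has the same $\Er$ as \eqref{eq:tran} with $\epsilon=\frac12$. In particular, it is equivalent to $\varphi$ whenever $\varphi$ is strict.

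Fix the evidence and let $\Omega$ be the set of states that agree with it. Let $u(\vt v)$ count the members of $\U$ that $\vt v$ satisfies, and let $u_i(\vt v)$ count those among them that contain the variable $v_i$. The \emph{mass} $\pi(\vt v)$ of a state is $2^{u(\vt v)}$, scaled by any convenient positive constant.

\begin{lemma}\label{lem:chain}
Let $P$ be the transition matrix on $\Omega$ of Gibbs sampling at $\tau=0$ with the silent units alone, the holding units included. Then $P$ is reversible and positive semidefinite with respect to $\pi$. If $\vt v,\vt v'\in\Omega$ differ only in $v_i$, then $P(\vt v,\vt v')\ge 2^{-u_i(\vt v)}/(11N)$.
\end{lemma}

\begin{proof}
Given $\vt v$, each unit whose clause is satisfied turns on with probability $\frac12$, and the others stay off. An unclamped variable that occurs in the clause of an active unit keeps its value, because all active clauses agree with $\vt v$. Every other unclamped variable has input $0$ and is drawn uniformly.

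These are the two conditional distributions of the uniform distribution on the pairs $(\vt v,\vt h)$ in which $\vt v\in\Omega$ satisfies all active clauses. Every state satisfies the same number of holding units, so the marginal of $\vt v$ is proportional to $\pi$. With $\pi$ normalised, we get $\langle f,Pf'\rangle_\pi=\mathbb E\big[\mathbb E[f\mid\vt h]\,\mathbb E[f'\mid\vt h]\big]$. This form is symmetric and positive semidefinite.

For the last claim, all units containing $v_i$ are off with probability at least $2^{-u_i(\vt v)}/(2N)$. Independently, each of the other variables has an active holding unit, with total probability at least $(1-1/N)^{N-1}\ge1/e$. Then $v_i$ alone changes with probability $\frac12$, and $4e<11$.
\end{proof}

\begin{definition}
The \emph{load} of a map $\gamma:X\to\Omega$, where $X\subseteq\Omega$, is $\max_{\vt v\in\Omega}\pi(\gamma^{-1}(\vt v))/\pi(\vt v)$. A \emph{route} of length $R\ge1$ is a sequence of maps $\gamma_0,\dots,\gamma_R:\Omega\to\Omega$ such that, for every $\vt v$,
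\begin{itemize}
\item $\gamma_0(\vt v)=\vt v$ and $\gamma_R(\vt v)$ is a model;
\item $\gamma_t(\vt v)$ and $\gamma_{t+1}(\vt v)$ differ in at most one variable.
\end{itemize}
Its \emph{barrier} is the largest value of $u_i(\gamma_t(\vt v))$ over all cases in which that variable is $v_i$.
\end{definition}

The load of a composition is at most the product of the loads. If the domain of a map is split into parts, its load is at most the sum of the loads on the parts. A route is only a device for the analysis, so it may depend on the evidence although the network does not.

\begin{lemma}\label{lem:route}
Suppose there is a route of length $R$ and barrier at most $\beta$, all of whose maps have load at most $\Gamma$. Let $U$ be the total number of units of $\Net(\varphi,\U)$, and put
\[
T=\Big\lceil 22N\,2^\beta\,\Gamma R^2\,\ln\frac{4\pi(\Omega)}{\min_\Omega\pi}\Big\rceil .
\]
If $0\le\tau\le1/(2\ln(4UT))$, then from every state of $\Omega$ Gibbs sampling on $\Net(\varphi,\U)$ visits a model within $T$ steps with probability at least $\frac12$.
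\end{lemma}

\begin{proof}
First let $\tau=0$. The units of \eqref{eq:tran} are off until a model is visited, so up to that moment the sampler follows $P$. Put $\kappa=2^{-\beta}/(11N)$. By Lemma~\ref{lem:chain}, every change made along the route has probability at least $\kappa$ under $P$. If $f:\Omega\to\mathbb R$ vanishes on the models, the Cauchy--Schwarz inequality gives
\begin{align*}
\|f\|_\pi^2&\le R\sum_{t<R}\sum_{\vt v}\pi(\vt v)\big(f(\gamma_t(\vt v))-f(\gamma_{t+1}(\vt v))\big)^2\\
&\le\frac{\Gamma R^2}{\kappa}\sum_{\vt v,\vt v'}\pi(\vt v)P(\vt v,\vt v')\big(f(\vt v)-f(\vt v')\big)^2
=\frac{2\Gamma R^2}{\kappa}\,\langle f,(I-P)f\rangle_\pi .
\end{align*}
Let $P_0$ be the submatrix of $P$ on the states that are not models. It is self-adjoint and positive semidefinite, so the inequality shows that its norm is at most $1-\lambda$, where $\lambda=\kappa/(2\Gamma R^2)$. Starting from such a state $\vt v$, the probability of avoiding all models for $T$ steps is
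\[
(P_0^T\vt 1)(\vt v)\le\frac{\|P_0^T\vt 1\|_\pi}{\sqrt{\pi(\vt v)}}\le e^{-\lambda T}\sqrt{\frac{\pi(\Omega)}{\pi(\vt v)}}\le\frac14 .
\]

Now let $\tau>0$. The input of any unit is either $0$ or at least $\frac12$ in absolute value. Each update can thus be coupled with the update at temperature $0$ so that they disagree with probability at most $e^{-1/(2\tau)}$. The two runs then differ within $T$ steps with probability at most $UTe^{-1/(2\tau)}\le\frac14$.
\end{proof}

\subsection{Reasoning with Arbitrary Evidence}

It remains to choose $\U$. Simply giving more mass to states that nearly satisfy a clause creates traps, since the evidence may contradict that clause in a single literal. We instead let the spare variables hold a stack of clauses, written one over another, and we reward $\vt x$ for agreeing with the result. A stack of $n+1$ rows always has a row that contributes nothing. That row can be recycled to put a new clause on top, without disturbing the rows that account for the evidence.

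\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that any SDNF with $M$ clauses over $n$ variables can be mapped, in polynomial time, onto an equivalent RBM whose reasoning time is $O(Mn^{26})$ at every temperature $0\le\tau\le c/\log(nM)$. The RBM has $O(n^2)$ visible units, $O(Mn^2\log n)$ hidden units, and connection weights in $\{-1,0,1\}$.
\end{theorem}

\begin{proof}
\emph{The network.} Let $K=n+1$, and let $q=2^g$ be the power of two with $K\le q<2K$. Put $L=\lfloor\log_2M\rfloor+1$, so that $M<2^L\le2M$. Associate a clause $C_\ell$ of $\varphi$ with each string $\ell\in\{0,1\}^L$, using every clause at least once.

The spare variables form $K$ rows. Row $k$ has a \emph{label} $\ell_k\in\{0,1\}^L$. In each column $i=1,\dots,n$ it also has a binary \emph{switch} $z_{ki}$ and a binary \emph{value} $y_{ki}$. Thus $N=n+K(2n+L)=O(n^2)$. A row is \emph{blank} if all its switches are $0$. Row $k$ \emph{writes} to column $i$ if $z_{ki}=1$ and $x_i$ occurs in $C_{\ell_k}$. With the constant $y_{0i}=0$, define
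\[
\hat y_{ki}=\begin{cases}
\text{the value that $C_{\ell_k}$ requires of $x_i$}&\text{if row $k$ writes to column $i$,}\\
y_{k-1,i}&\text{otherwise.}
\end{cases}
\]
There are three kinds of local defect:
\[
\text{a \emph{fault}: }y_{ki}\ne\hat y_{ki},\qquad
\text{a \emph{mismatch}: }x_i\ne y_{Ki},\qquad
\text{a \emph{break}: }z_{ki}\ne z_{k,i+1}\quad(i<n).
\]

We express the absence of each possible defect as an SDNF. For a mismatch or a break this takes two clauses. For a fault at $(k,i)$ we list the following cases, each conjoined with the literal that gives $y_{ki}$ its correct value:
\begin{itemize}
\item $z_{ki}=0$, together with a value of $y_{k-1,i}$;
\item $z_{ki}=1$, together with a value of $y_{k-1,i}$ and a value of $\ell_k$.
\end{itemize}
When $k=1$ the constant $y_{0i}$ is left out. Note that label bits occur only in clauses that require a switch of their row to be $1$. Let $\U$ contain $3g$ copies of each clause for a fault, and $g$ copies of each of the other clauses. Since these DNFs are strict, we may take
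\begin{equation}\label{eq:mass}
\pi(\vt v)=q^{-(3\,\#\text{faults}\;+\;\#\text{mismatches}\;+\;\#\text{breaks})} .
\end{equation}
The network $\Net(\varphi,\U)$ is equivalent to $\varphi$. It has $O(gKn2^L+N\log N)=O(Mn^2\log n)$ hidden units, and it can be written down in polynomial time.

\medskip
\emph{The route.} Fix consistent evidence and a label $\ell_*$ whose clause does not contradict it. Call a state \emph{clean} if it has no faults. A clean state is determined by $\vt x$, the labels and the switches. In such a state, $y_{Ki}$ is the value supplied by the last row that writes to column $i$, or $0$ if no row does. To \emph{refresh} column $i$ is to assign $y_{ki}:=\hat y_{ki}$ for $k=1,\dots,K$ in turn.

The route has four phases. Each assignment to a bit counts as one move, even if the bit does not change. Each assignment to a switch is immediately followed by a refresh of its column.
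\begin{enumerate}
\item[0.] Refresh the columns $1,\dots,n$. Then let $k$ be the first row that is not the last writer of any column. It exists because $K>n$.
\item[1.] Assign $z_{ki}:=0$ for $i=1,\dots,n$.
\item[2.] For $r=k,\dots,K-1$ do the following. Copy $\ell_{r+1}$ into $\ell_r$ bit by bit. Then, for $i=1,\dots,n$, assign $z_{ri}:=z_{r+1,i}$ and afterwards $z_{r+1,i}:=0$. When all rounds are finished, copy $\ell_*$ into $\ell_K$.
\item[3.] For $i=1,\dots,n$, assign $z_{Ki}:=1$ and then, if $x_i$ occurs in $C_{\ell_*}$, give $x_i$ the required value.
\end{enumerate}
The final state satisfies $C_{\ell_*}$, and no clamped variable has changed. Once $k$ is fixed, the order of the assignments does not depend on the initial state. There are at most $2nK$ assignments to switches. After padding the shorter schedules with idle moves at the end, we have $R=O(n^3)$.

A value takes part in at most two defect conditions, which contribute at most $6g$ to the barrier. A switch contributes at most $5g$, and a variable $x_i$ at most $g$. A label is changed only while its row is blank, and then no satisfied member of $\U$ contains its bits. Hence we may take $\beta=6g$, that is, $2^\beta=q^6$.

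\medskip
\emph{The load of phase 0.} Fix $\vt x$, the labels and the switches. The contribution of faults and mismatches to \eqref{eq:mass} is then a product over the columns. The contents of a column correspond bijectively to its $2^K$ patterns of faults. The contents with at least one fault therefore contribute at most $(1+q^{-3})^K-1\le2q^{-2}$ in total, while the content without faults contributes at least $q^{-1}$. So a complete refresh has load at most $1+2/q$.

Suppose that only the first $t<K$ values of a column have been refreshed. Summing over their former contents gives the factor $(1+q^{-3})^t\le1+2/q$. The only other condition affected is the fault in row $t+1$, which costs at most $q^3$. As $(1+2/q)^n\le e^2$, the load is at most $e^2q^3$ during phase 0 and at most $e^2$ at its end.

\medskip
\emph{The loads of phases 1--3.} We fix $k$ and restrict each phase to the states that enter it with this choice. We bound the load of the map from the start of the phase to a given moment. For now we consider only moments at which no refresh is pending, so that the state is clean.

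In phase 1 the last writers do not change, and hence neither do the mismatches. After $i\ge1$ switches have been cleared, the starting state is determined by the current state and the former values of those switches. The sum of $q^{-\#\text{breaks}}$ over all strings of length $i$ is $2(1+1/q)^{i-1}\le2e$. The pair of columns $i,i+1$ costs a further factor of at most $q$ if $i<n$. The load is thus at most $2eq$ during the phase and at most $2e$ at its end.

In phase 2, row $r$ is blank at the start of round $r$. While switches are being transferred, rows $r$ and $r+1$ have the same label and $z_{ri}\vee z_{r+1,i}$ stays constant. So $y_{Ki}$ and the mismatches are again unchanged. When column $i$ is being handled, the switches of the two rows have been exchanged to its left and are untouched to its right. The number of breaks therefore exceeds its value at the start of the phase by at most $4$, and it equals that value between transfers of rows.

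Moreover, the only information lost in phase 2 is the original label of row $k$. Every other label is overwritten only after it has been copied to the preceding row. Every switch that is overwritten is either known to be $0$ or has just been copied. At a given moment, each state consequently has at most $2^L$ preimages. The load is at most $2^Lq^4$ during the phase and at most $2^L$ at its end.

In phase 3 the starting state is determined by the current state and the former values of those $x_i$ that have been assigned. Their columns now have no mismatch, so summing over each former value gives a factor of at most $1+1/q$. In addition there is at most one new break, in row $K$, and at most one new mismatch, in the column being handled. The load is at most $eq^2$.

Finally, consider a moment at which a refresh is pending or under way. Changing one switch of a clean state creates at most one fault, and each move of the refresh leaves at most one. The current state determines the clean state in which the refresh will end. Compared with that state it has at most one extra fault and one extra mismatch, so its mass is smaller by a factor of at most $q^4$. At these moments the preceding bounds hold with an additional factor $q^4$.

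\medskip
\emph{The running time.} We multiply the loads of successive phases and add over the $K$ choices of $k$. Every map of the route then has load at most
\[
\Gamma=2e^4K\,2^Lq^8=O(Mn^9).
\]
By \eqref{eq:mass}, $\ln(4\pi(\Omega)/\min_\Omega\pi)=O(N+Kn\log q)=O(n^2\log n)$. Lemma~\ref{lem:route} now applies with
\[
T=O\big(n^2\cdot n^6\cdot Mn^9\cdot n^6\cdot n^2\log n\big)=O(Mn^{26}),
\]
uniformly in the evidence. Since $\ln(4UT)=O(\log(nM))$, it covers the stated temperatures.
\end{proof}

Strictness was used only for equivalence, so the bound on the reasoning time holds for every DNF. In that case $\Er$ is $-\frac12$ times the number of satisfied clauses, and the models are exactly the states with $\Er<0$. The restriction on $\tau$ can also be read as a choice of confidence value: at $\tau=1$ it suffices to multiply the energy by a factor $O(\log(nM))$.

\subsection{Reasoning without Spare Variables}

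In many applications one knows which variables will be observed, though not their values. A simpler network then suffices, and it has the same visible layer as \eqref{eq:tran}.

\begin{theorem}\label{thm:nospare}
Let $\varphi$ be an SDNF with $M$ clauses over $n$ variables, let $\mathcal A$ be a set of its variables, and let $s\ge0$ be an integer. There is an equivalent RBM with no spare variables and $Mn^{O(s+1)}$ hidden units that has the following property. For evidence that assigns all of $\mathcal A$ and at most $s$ other variables, its reasoning time is $Mn^{O(s+1)}$ at every temperature $0\le\tau\le c'/((s+1)\log(nM))$, where $c'>0$ is an absolute constant. When $s=0$ it has $O(Mn\log n)$ hidden units and the time is $O(Mn^6\log n)$.
\end{theorem}

\begin{proof}
Let $x_1,\dots,x_b$ be the variables outside $\mathcal A$. We may assume $b\ge1$, and we take $q=2^g$ as before. Consider a clause of $\varphi$ and an assignment to at most $s$ of these variables that does not contradict it. For each such pair choose a \emph{target} in $\{0,1\}^b$ that agrees with both. Call a string \emph{listed} if it ends in $1$ and is a prefix of a target. The number $\Lambda$ of listed strings is at most $nM(2n+1)^s$.

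Let $\U$ contain $g$ copies of $\neg x_i$ for each $i\le b$. For each listed string, let it also contain $g$ copies of the clause stating that $x_1\dots x_b$ begins with that string. Say that position $i$ is \emph{stray} if $x_i=1$ and $x_1\dots x_i$ is not listed. We may then take $\pi(\vt x)=q^{-\#\text{stray positions}}$. Every $1$ after a stray position is itself stray. A string is determined by its longest listed prefix, if it has one, and by its stray positions. Hence $\pi(\Omega)\le(\Lambda+1)(1+1/q)^b\le e(\Lambda+1)$.

Given consistent evidence of the stated kind, take a clause that does not contradict it, together with the corresponding target. The route sets the unclamped variables to $0$ from right to left, and then writes the target from left to right. Its length is at most $2n$. To the right of the variable being changed there are at most $s$ ones, all of them clamped. The barrier is therefore at most $(s+1)g$.

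Suppose that, during the first sweep, the part not yet swept contains a stray position. Then every erased $1$ was stray and every clamped $1$ in the swept part remains stray. The preimages of the current state thus have at most $(1+1/q)^b\le e$ times its mass. In all other cases, the second sweep included, the current state has at most $s$ stray positions and so has mass at least $q^{-s}$. We may therefore take $\Gamma=e(\Lambda+1)q^s$. The logarithm in Lemma~\ref{lem:route} is $O(n\log n)$, and the lemma gives
\[
T=O\big(n\cdot q^{s+1}\cdot(\Lambda+1)q^s\cdot n^2\cdot n\log n\big).
\]
The network has $O(M+(\Lambda+n)\log n)$ hidden units. All the claims follow.
\end{proof}

\begin{example}
For the conjunction of Example~\ref{ex:slow}, take $\mathcal A=\emptyset$ and $s=0$. The listed strings are $1,11,\dots,1^n$. The states $1^t0^{n-t}$ have equal mass and together carry at least a fraction $1/e$ of the total. They form a path that leads to the model. The time falls from $\Omega(2^{n/2}/n)$ to $O(n^6\log n)$, while $\Er$ remains the same function.
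\end{example}

\section{Horn Clauses and the Limits of Sampling}

\subsection{Lower Bounds}

The results of this section hold for every RBM, with any real weights, any number of hidden units and spare variables, and any temperature. We do not even assume that the RBM is equivalent to the formula. Two assignments are \emph{neighbours} if they differ in exactly one variable.

\begin{lemma}\label{lem:flow}
Suppose that an RBM has reasoning time $T<\infty$ for a formula $\psi$ over $\vt x$. Then there is a strictly positive distribution $p$ on $\{0,1\}^n$ with the following property. Let $Q$ be the set of assignments to $\vt x$ that agree with some evidence. If $Q$ contains exactly one model $\vt x^*$, and $\partial Q$ denotes the set of neighbours of $\vt x^*$ in $Q$, then
\[
p(Q\setminus\{\vt x^*\})\le3T\,p(\partial Q).
\]
\end{lemma}

\begin{proof}
The transition probabilities are continuous at $\tau=0$, and there are finitely many choices of evidence and initial state. We may therefore assume $\tau>0$, provided that the probability of success is lowered from $\frac12$ to $\frac13$. Let $p$ be the marginal distribution of $\vt x$ in the RBM.

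Start the sampler from its stationary distribution given the evidence. With probability at least $p(Q\setminus\{\vt x^*\})/(3p(Q))$, one of the first $T$ steps moves from $Q\setminus\{\vt x^*\}$ to $\vt x^*$. Given the hidden state $\vt h$ drawn in a step, the old and new values of $\vt x$ are independent samples from one product distribution $\mu_{\vt h}$ on $Q$. For a product distribution,
\[
\mu_{\vt h}(\vt x^*)\big(1-\mu_{\vt h}(\vt x^*)\big)\le\sum_{i\text{ unclamped}}\mu_{\vt h}(\vt x^*)\,\mu_{\vt h}(x_i\ne x_i^*)\le\mu_{\vt h}(\partial Q).
\]
Averaging over $\vt h$ shows that each step makes such a move with probability at most $p(\partial Q)/p(Q)$. A union bound over the $T$ steps completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m\ge2$.
\begin{enumerate}
\item[(a)] Every RBM has reasoning time at least $2^{m/2}/(9m)$ for the conjunction of the $2m$ Horn clauses
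\[
x_{i+1}\leftarrow x_i\wedge x_i',\qquad x_{i+1}'\leftarrow x_i\wedge x_i'\qquad(i\in\mathbb Z/m\mathbb Z).
\]
\item[(b)] There is an SDNF with $M=m2^m+1$ clauses over $O(\log^2M)$ variables for which every RBM has reasoning time at least $(M-1)/(72\log_2^2M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Arrange $n=2rm$ variables in $r$ blocks, each made of $m$ pairs. A pair is \emph{full} if both its variables are $1$. Let $\psi_r$ hold when all variables are $1$, or when some block has no full pair. We first show that any finite reasoning time $T$ for $\psi_r$ satisfies
\begin{equation}\label{eq:lower}
T^{r+1}\ge\frac1{6rm}\Big(\frac{2^m}{12m}\Big)^r .
\end{equation}

Take $p$ from Lemma~\ref{lem:flow}. Among the neighbours of the all-ones assignment, let $\vt x^0$ have the largest probability. By renumbering the blocks we may assume that its zero lies in block $1$. Call a block \emph{critical} if one of its pairs is full and each of the others contains exactly one zero. Put $D_0=\{\vt x^0\}$. For $1\le b\le r$, let $D_b$ consist of the assignments in which blocks $1,\dots,b$ are critical and all later blocks contain only ones.

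Let $\vt x\in D_{b-1}$. Choose one variable from each full pair of block $b$, which can be done in at least $2^{m-1}$ ways. Leave the chosen variables free and clamp all others as in $\vt x$. Some zero is clamped, and every other block keeps a full pair. The resulting set $Q$ therefore has exactly one model, in which all free variables are $0$. This model is not $\vt x$, and $\partial Q\subseteq D_b$. Lemma~\ref{lem:flow} gives $p(\vt x)\le3T\,p(\partial Q)$.

We sum this inequality over $\vt x$ and the choices. An element of $\partial Q$ determines $\vt x$: it is $\vt x^0$ if $b=1$, and otherwise it is obtained by filling block $b$ with ones. The element also determines the choices, except in the one full pair of block $b$. Each element of $D_b$ is thus counted at most twice, and $2^{m-1}p(D_{b-1})\le6T\,p(D_b)$. It follows that
\[
p(D_r)\ge\Big(\frac{2^m}{12T}\Big)^r p(\vt x^0).
\]

For a bound in the other direction, choose one pair in every block and clamp both its variables to $1$. Now the all-ones assignment is the only model. By Lemma~\ref{lem:flow}, the other assignments that agree with this evidence have total probability at most $3Tn\,p(\vt x^0)$. The $m^r$ choices of pairs cover $D_r$, so
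\[
p(D_r)\le m^r\cdot6rmT\,p(\vt x^0).
\]
Comparing the two bounds proves \eqref{eq:lower}.

In the program of (a), one full pair forces all pairs to be full, and an assignment without a full pair satisfies every rule. The program is therefore $\psi_1$, and \eqref{eq:lower} gives $T^2\ge2^m/(72m^2)$.

For (b), take $r=m$ and add $\lceil\log_2(m+1)\rceil$ variables that encode an address. One clause states that the address is $0$ and all the original variables are $1$. For each $b=1,\dots,m$ there are $2^m$ further clauses. Each states that the address is $b$ and selects, for every pair $(x,x')$ of block $b$, either $\neg x$ or $x\wedge\neg x'$. This DNF is strict and has $M$ clauses. An assignment to the original variables extends to one of its models exactly when it satisfies $\psi_m$. If we regard the address as spare, an RBM with reasoning time $T$ for this SDNF has reasoning time at most $T$ for $\psi_m$. Since
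\[
\Big(\frac{2^m}{72m}\Big)^{m+1}=\frac1{72m\,3^m}\Big(\frac{2^m}{12m}\Big)^m\le\frac1{6m^2}\Big(\frac{2^m}{12m}\Big)^m,
\]
inequality \eqref{eq:lower} gives $T\ge2^m/(72m)=(M-1)/(72m^2)$. Finally, $m\le\log_2M$.
\end{proof}

\subsection{Comparison to Earlier Translations}

Table~\ref{tab} compares the three networks, all of which satisfy Definition~\ref{def:eq}. By Theorem~\ref{thm:lower}(b), the bound in its last row cannot be replaced by $M^{1-\delta}n^{O(1)}$ for any $\delta>0$, even if the size of the network is unrestricted.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\hline
Network & Visible units & Hidden units & Evidence & Worst-case steps\\
\hline
Tran \cite{Tran} & $n$ & $M$ & none & $\Omega(2^{n/2}/n)$, even for $M=1$\\
Theorem~\ref{thm:nospare}, $s=0$ & $n$ & $O(Mn\log n)$ & on a fixed set & $O(Mn^6\log n)$\\
Theorem~\ref{thm:main} & $O(n^2)$ & $O(Mn^2\log n)$ & arbitrary & $O(Mn^{26})$\\
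\hline
\end{tabular}
\caption{Equivalent RBMs for an SDNF with $M$ clauses over $n$ variables.}
\label{tab}
\end{table}

The translations in \cite{Tran,LBM,RbmSAT} handle a logic program by adding the energies of its rules. For the program in Theorem~\ref{thm:lower}(a) this gives a network of linear size, and forward chaining answers every query in linear time. Nevertheless Gibbs sampling needs exponential time in the worst case, and no retraining or enlargement of the network can prevent it. The hypothesis that the formula has a short DNF therefore cannot be weakened to the mere tractability of its queries.

\section{Conclusion}

We have shown that every SDNF has an equivalent RBM of polynomial size on which ordinary Gibbs sampling finds a model in polynomial time, from any state and under any consistent evidence. The dependence on the number of clauses is optimal up to factors polynomial in $n$, and the corresponding statement for Horn programs is false. Our results are theoretical, and we have not tried to optimise the exponent of $n$. We leave open whether polynomial size and polynomial reasoning time can be achieved under arbitrary evidence without any spare variables.

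\end{document}
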